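# Lipschitz Interpolation: A Counting Proof of the Convergence Rate under Bounded Stochastic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Roberts and Calliess (2023) showed that Lipschitz interpolation under bounded noise has expected uniform error $O\big((n^{-1}\log n)^{\alpha/(d+\eta\alpha)}\big)$. Here $d$ is the input dimension, $\alpha$ is the Hölder exponent, and $\eta$ describes the noise near the ends of its support. This paper gives a short, self-contained proof of that theorem. It rests on one symmetry: among $n+k$ independent samples from one distribution, any $k$ are equally likely to be the ones nearest to a further sample. No covering, union bound or tail estimate is needed, and the bound holds for every $n\ge3$ with an explicit constant. We also recover the rate for the worst-case error bounds, deduce an almost sure rate, and give a variant for dependent data.

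**Keywords:** Lipschitz Interpolation, Bounded Noise, Convergence Rates, Exchangeability

## 1. Introduction

Lipschitz interpolation (Beliakov (2006)) estimates a function by the midpoint of an upper and a lower envelope of the data. It is used in control under the names non-linear set membership (Milanese and Novara (2004)) and kinky inference (Calliess et al. (2020)), because bounded noise turns the envelopes into worst-case guarantees. The method does not average out the noise. Its accuracy comes from the few observations whose noise is nearly extreme.

The main theorem of Huang, Roberts and Calliess (2023, Theorem 7), henceforth HRC, quantifies this accuracy. Selk et al. (2022) had obtained the same rate, in probability, for a different estimator under one-sided errors. Reiß and Selk (2017) gave pointwise deviation bounds for a single envelope in a Poisson boundary model.

The only proof of the HRC theorem that we know in the literature is the original one. It covers the input space by balls and controls both the number of samples and the extreme noise values in each ball. This takes a covering-number estimate, two product inequalities for dependent events, a binomial tail bound from Stone (1982) and an asymptotic lemma. One can shorten it considerably by adapting the standard net argument for the covering radius of random points, as given by Reznikov and Saff (2016, Section 5.2). Our aim is to dispense with that argument as well. The contributions are the following:

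- **(Main Result)** We prove the HRC theorem at full strength, in a non-asymptotic form, by bounding the probability of a single event from above and below (Theorem 3).
- The same proof gives the HRC rate for the worst-case error bounds (Corollary 4) and an almost sure rate (Corollary 5).
- A separate short argument, not needed for the main result, treats data that are dependent or not identically distributed (Proposition 6).

The ingredients have precedents. Step 1 of our proof is essentially the deterministic estimate from which HRC also start. Adding fictitious samples and appealing to symmetry is the device of Vapnik and Chervonenkis (1971), which Haussler and Welzl (1987) applied to sets missed by a sample. Reading a moment of a random mass as a probability involving extra samples goes back at least to Efron (1965), and is used in scenario optimisation by Campi and Garatti (2008). For a fixed centre, our count expresses the classical beta law of the mass of a nearest-neighbour ball (see Biau and Devroye (2015)). What we add is to take the centre to be a fresh sample too, so that the count controls the largest gap in the data and hence the uniform error.

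## 2. Lipschitz Interpolation: Setting & Assumptions

Let $\mathcal X\subset\mathbb R^d$ be a non-empty set with a metric $\mathfrak d$. The target $f:\mathcal X\to\mathbb R$ is observed at inputs $s_1,\dots,s_n\in\mathcal X$ through
$$\tilde f_i=f(s_i)+e_i .$$
The assumptions are numbered as in HRC.

**Assumption 1** (Bounded noise). The $e_i$ are independent and identically distributed, and $|e_i|\le\bar{\mathfrak e}$ almost surely for some $\bar{\mathfrak e}>0$.

**Assumption 2** (Noise near its bounds). There are $\bar\epsilon,\gamma,\eta>0$ such that, for all $i$ and all $0<\epsilon<\bar\epsilon$,
$$\mathbb P(e_i>\bar{\mathfrak e}-\epsilon)\ge\gamma\epsilon^\eta
\qquad\text{and}\qquad
\mathbb P(e_i<-\bar{\mathfrak e}+\epsilon)\ge\gamma\epsilon^\eta .$$

For example, uniform noise has $\eta=1$. The noise may have atoms and need not be centred.

**Assumption 3** (Output metric). Outputs are compared in absolute value, which is the normalisation adopted by HRC.

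Thus $Lip(L^*,\mathfrak d)$ is the class of functions with $|f(x)-f(x')|\le L^*\mathfrak d(x,x')$ for all $x,x'\in\mathcal X$, and $\|h\|_\infty=\sup_{x\in\mathcal X}|h(x)|$.

**Definition 1** (Lipschitz interpolation). The predictor with hyperparameter $L\ge0$ is $\hat f_n=\frac12(\mathfrak u_n+\mathfrak l_n)$, where
$$\mathfrak u_n(x)=\min_{1\le i\le n}\{\tilde f_i+L\,\mathfrak d(x,s_i)\},\qquad
\mathfrak l_n(x)=\max_{1\le i\le n}\{\tilde f_i-L\,\mathfrak d(x,s_i)\}.$$

**Remark 2** (Worst-case bounds). The worst-case bounds on $f$ are $\tilde{\mathfrak u}_n=\mathfrak u_n+\bar{\mathfrak e}$ and $\tilde{\mathfrak l}_n=\mathfrak l_n-\bar{\mathfrak e}$. Their midpoint is also $\hat f_n$, so we can use them in the analysis even when $\bar{\mathfrak e}$ is unknown to the learner.

## 3. Convergence Rates and Asymptotic Consistency

Three further assumptions concern the inputs. We write $B_r(x)$ for the open $\mathfrak d$-ball of radius $r$ in $\mathbb R^d$.

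**Assumption 4** (Geometry of $\mathcal X$). The set $\mathcal X$ is compact, and there are $r_0>0$ and $\theta\in(0,1]$ such that $\operatorname{vol}(B_r(x)\cap\mathcal X)\ge\theta\operatorname{vol}(B_r(x))$ for all $x\in\mathcal X$ and $0<r<r_0$.

**Assumption 5** (Sampling). The inputs are independent of one another and of the noise. They have a common density that is at least $m>0$ on $\mathcal X$.

**Assumption 6** (Hölder metric). $\mathfrak d(x,x')=\|x-x'\|_p^\alpha$, with $0<\alpha\le1$ and $1\le p\le\infty$.

HRC also require $\mathcal X$ to be convex, which we do not need. Stating Assumption 4 with the balls of any norm would change only $r_0$ and $\theta$. The independence in Assumption 5 is implicit in their statement and is used in their proof.

**Theorem 3.** *Suppose that Assumptions 1–6 hold and that $L\ge L^*\ge0$. Put $a_n=(n^{-1}\log n)^{\alpha/(d+\eta\alpha)}$. There is a constant $C$, given in (4) below, such that*
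$$\sup_{f\in Lip(L^*,\mathfrak d)}\mathbb E\,\|\hat f_n-f\|_\infty\le C a_n\qquad\text{for every }n\ge3 .$$
*In particular,*
$$\limsup_{n\to\infty}\ \sup_{f\in Lip(L^*,\mathfrak d)}\mathbb E\big[a_n^{-1}\|\hat f_n-f\|_\infty\big]<\infty .$$

**Proof.** Put $q=d/\alpha+\eta>1$, so that $a_n^q=n^{-1}\log n$. Regard $Z_i=(s_i,e_i)$ as i.i.d. points of $\mathcal X\times[-\bar{\mathfrak e},\bar{\mathfrak e}]$. Give this set the metric
$$\Delta\big((x,y),(x',y')\big)=\max\{\mathfrak d(x,x'),|y-y'|\},$$
and let $D$ be its diameter. Let $F=\mathcal X\times\{-\bar{\mathfrak e},\bar{\mathfrak e}\}$ be the union of its bottom and top faces. The largest gap that the data leave at these faces is
$$R_n=\max_{w\in F}\ \min_{1\le i\le n}\Delta(w,Z_i)\le D .$$
The maximum is attained by compactness. It is a continuous function of $Z_1,\dots,Z_n$ and does not involve $f$.

Let $v$ be the volume of the unit ball of $\|\cdot\|_p$. For $w=(x,\pm\bar{\mathfrak e})\in F$ and $0<r<\min\{r_0,\bar\epsilon\}$, the assumptions give
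$$\mathbb P\big(\Delta(w,Z_1)<r\big)=\mathbb P\big(s_1\in B_r(x)\big)\,\mathbb P\big(|e_1\mp\bar{\mathfrak e}|<r\big)\ge m\theta v\,r^{d/\alpha}\cdot\gamma r^\eta .$$
The left side is non-decreasing in $r$. Hence, with $c=m\theta v\gamma\min\{1,r_0/D,\bar\epsilon/D\}^q$,
$$\mathbb P\big(\Delta(w,Z_1)<r\big)\ge c\,r^q\qquad\text{for all }w\in F,\ 0\le r\le D. \tag{1}$$

*Step 1: the gap bounds the error.* By definition,
$$\tilde{\mathfrak u}_n(x)-f(x)=\min_{1\le i\le n}\Big\{(e_i+\bar{\mathfrak e})+\big[f(s_i)-f(x)+L\,\mathfrak d(x,s_i)\big]\Big\}.$$
Since $L\ge L^*$, the square bracket lies between $0$ and $2L\,\mathfrak d(x,s_i)$. The $i$-th term therefore lies between $0$ and $(1+2L)\,\Delta\big((x,-\bar{\mathfrak e}),Z_i\big)$. Changing the signs of $f$ and of the noise gives the same estimate for $f-\tilde{\mathfrak l}_n$, with the top face in place of the bottom one. Thus
$$0\le\tilde{\mathfrak u}_n-f\le(1+2L)R_n,\qquad 0\le f-\tilde{\mathfrak l}_n\le(1+2L)R_n. \tag{2}$$
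As $\hat f_n-f$ is half the difference of these two functions, $\|\hat f_n-f\|_\infty\le(L+\frac12)R_n$.

*Step 2: symmetry bounds the gap.* Let $k=\lfloor\log n\rfloor\ge1$, and draw $k+1$ further independent copies $Z_0,Z_{n+1},\dots,Z_{n+k}$ of $Z_1$. Consider the event
$$A=\{\text{each of }Z_{n+1},\dots,Z_{n+k}\text{ is strictly closer to }Z_0\text{ than each of }Z_1,\dots,Z_n\}.$$
Among $Z_1,\dots,Z_{n+k}$, at most one group of $k$ can be strictly closer to $Z_0$ than all the others. Every group has the same probability of being so. Therefore $\mathbb P(A)\le\binom{n+k}{k}^{-1}$.

Now fix $Z_1,\dots,Z_n$, let $w\in F$ attain $R_n$, and put $r=R_n/3$. Suppose that all $k+1$ new points are at distance less than $r$ from $w$. Their mutual distances are then less than $2r$, while their distances to $Z_1,\dots,Z_n$ exceed $3r-r=2r$. So $A$ occurs. By (1), the conditional probability of $A$ is at least $(cr^q)^{k+1}$.

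Taking expectations and comparing the two bounds,
$$\mathbb E\Big[\big(c\,(R_n/3)^q\big)^{k+1}\Big]\le\binom{n+k}{k}^{-1}\le\Big(\frac kn\Big)^{k}\le\Big(\frac{3\log n}{n}\Big)^{k+1}, \tag{3}$$
where the last inequality uses $1\le k\le\log n$ and $n\le3^{k+1}$. Jensen's inequality gives $c\,(\mathbb E R_n/3)^q\le3a_n^q$. By Step 1, the theorem holds with
$$C=3\,\big(L+\tfrac12\big)\,(3/c)^{1/q}. \tag{4}$$
∎

Table 1 compares this proof with the two routes mentioned in the introduction. All three use a deterministic estimate like (2) and a mass estimate like (1). Theorem 2.1 of Reznikov and Saff (2016) assumes a mass bound at every point of the space, whereas (1) is available only on $F$. The middle column therefore describes their proof adapted to $F$.

| | HRC, Appendix B | Adapted net argument | This paper |
|---|---|---|---|
| Discretisation | Minimal cover and covering-number bound | Maximal separated set and packing bound | None |
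| Local estimate | Binomial tail, then noise extremes | Exponential bound for an empty ball | None beyond (1) |
| Uniformity in $x$ | Two product inequalities | Union bound | Symmetry of one event |
| Passage to the mean | Truncation, two occupancy events, asymptotic lemma | Tuned radius and exceptional event | Jensen's inequality, with $k=\lfloor\log n\rfloor$ |

*Table 1: Ingredients of three proofs of the convergence rate.*

The saving arises because the upper bound on $\mathbb P(A)$ holds for every distribution and does not refer to the location of the gap. That location can then be chosen after seeing the data, with no need to list candidates in advance. The other half of the main result of HRC, their Corollary 8, follows at once.

**Corollary 4.** *In the setting of Theorem 3, both $\mathbb E\|\tilde{\mathfrak u}_n-f\|_\infty$ and $\mathbb E\|\tilde{\mathfrak l}_n-f\|_\infty$ are at most $2Ca_n$, for all $n\ge3$ and $f\in Lip(L^*,\mathfrak d)$.*

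**Proof.** Insert $\mathbb ER_n\le3(3/c)^{1/q}a_n$ in (2). ∎

Because (3) controls a moment of order $\log n$, it also yields strong uniform consistency at the same rate.

**Corollary 5.** *In the setting of Theorem 3, almost surely,*
$$\limsup_{n\to\infty}\ a_n^{-1}\sup_{f\in Lip(L^*,\mathfrak d)}\|\hat f_n-f\|_\infty\le3^{1/q}C .$$

**Proof.** By (3) and Markov's inequality,
$$\mathbb P\big(c\,(R_n/3)^q>9a_n^q\big)\le3^{-(k+1)}\le n^{-\log3}.$$
This is summable because $\log3>1$. Apply the Borel–Cantelli lemma and Step 1. ∎

## 4. Online Learning: Dependent Sampling

HRC remark that the noise need not be identically distributed, and they also consider inputs generated by a dynamical system. The symmetry used in Step 2 can fail in both cases, but the rate persists.

**Proposition 6.** *Let Assumptions 2, 3, 4 and 6 hold, with $f\in Lip(L^*,\mathfrak d)$ and $L\ge L^*$. Let $(s_i,e_i)\in\mathcal X\times[-\bar{\mathfrak e},\bar{\mathfrak e}]$ be adapted to a filtration $(\mathcal F_i)_{i\ge0}$, with $e_i$ independent of $\sigma(\mathcal F_{i-1},s_i)$. Suppose that there are an integer $M\ge1$ and a constant $m>0$ such that*
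$$\mathbb P(s_i\in S\mid\mathcal F_{i-M})\ge m\operatorname{vol}(S)\qquad\text{for all }i\ge M\text{ and all Borel }S\subset\mathcal X .$$
*Then $\mathbb E\|\hat f_n-f\|_\infty=O(a_n)$, with constants depending only on $L$, $\mathcal X$ and the constants in these hypotheses.*

**Proof.** See Appendix A. ∎

The case $M=1$ includes independent observations whose laws vary with $i$. For general $M$, the hypothesis is a form of the regular sampling condition in Section 4 of HRC. It differs in that we condition on the whole past rather than on the current state, and impose the condition from the first observation.

## 5. Conclusion

The uniform error of Lipschitz interpolation is at most a constant times the largest gap that the input–noise pairs leave at the two extreme noise levels. A large gap would make it too likely that fresh samples are the nearest neighbours of another fresh sample. This observation proves the HRC rate for every $n\ge3$, with an explicit constant and without convexity of the input space. We have not addressed the matching minimax lower bounds that HRC ask for, nor rates when the Lipschitz constant is estimated from the data.

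## Appendix A. Proof of Proposition 6

We replace the $k+1$ fresh samples by a single test point. The argument combines the use of Fubini's theorem in Robbins (1944) with the passage from violation probability to worst-case violation in Kanamori and Takeda (2012) and Mohajerin Esfahani et al. (2015).

Keep the notation of the proof of Theorem 3. Step 1 is deterministic, so it suffices to show that $\mathbb ER_n=O(a_n)$. Put
$$\rho(w)=\min_{1\le i\le n}\Delta(w,Z_i),\qquad N=\lfloor n/M\rfloor,\qquad r=\Big(\frac{2\log n}{cN}\Big)^{1/q}=O(a_n).$$
Take $n\ge\max\{3,M\}$ large enough that $r<\min\{1,r_0,D\}$.

Fix $w\in F$. The computation that gave (1) now gives
$$\mathbb P\big(\Delta(w,Z_{jM})<r\mid\mathcal F_{(j-1)M}\big)\ge cr^q,\qquad j=1,\dots,N .$$
Conditioning successively, we obtain $\mathbb P(\rho(w)\ge r)\le(1-cr^q)^N\le n^{-2}$.

Let $W\in F$ consist of a uniform point of $\mathcal X$ and an independent fair choice of face, both independent of the data. By Assumption 4 and $r<1$, we have $\mathbb P(\Delta(w,W)<r)\ge c'r^q$ for every $w\in F$, where $c'=\theta v/(2\operatorname{vol}\mathcal X)$.

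If $R_n\ge2r$, then $\rho\ge r$ throughout the ball of radius $r$ around a point attaining $R_n$. Conditioning on the data for the first inequality below, and on $W$ for the second, gives
$$c'r^q\,\mathbb P(R_n\ge2r)\le\mathbb P\big(\rho(W)\ge r\big)\le n^{-2}.$$
Since $r^q\ge1/(cn)$ and $1/n\le a_n$, it follows that
$$\mathbb ER_n\le2r+D\,\mathbb P(R_n\ge2r)\le2r+\frac{cD}{c'n}=O(a_n).$$
∎
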